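# Differentially Private Release of Optimal Transport Costs in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport is a standard way to compare a dataset with a model, a set of prototypes, or another dataset. We ask for a single $(\epsilon,\delta)$-differentially private summary of $n$ points in the unit ball of $\mathbb R^d$ from which the quadratic transport cost to any later query measure can be computed. For queries with at most $k$ atoms, we obtain relative error $\gamma$ and additive error $\widetilde O(k\sqrt d/(\epsilon\gamma^5))$ in the total cost, for all queries at once. The dependence on $k$ and $d$ is optimal up to logarithms. A second algorithm, which releases noisy softmax attention outputs at Gaussian queries, runs in time $\mathrm{poly}(n,d,k)$ for fixed $\gamma$. Its additive error is $\widetilde O(k\sqrt d/(\epsilon\gamma)+(2k)^{O(1/\gamma^2)}/\epsilon)$. With entropic regularization $\eta$, the query measures may be arbitrary, and in high dimension $e^{\Theta(1/\eta)}\sqrt d$ records are necessary and sufficient for small constant error, up to logarithms. The summaries also give private algorithms for $k$-means with arbitrary constraints on cluster sizes.

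## 1 Introduction

Many learning pipelines repeatedly measure how close a public object is to a sensitive dataset. Examples include choosing among generative models, selecting public data that resembles a private corpus, and placing facilities of limited capacity. Under differential privacy (DP), answering each comparison separately uses up the privacy budget. It is preferable to publish one private data structure that answers all of them.

Such structures are known for similarities that are sums over records, such as distances and kernel densities [BLM+24]. Backurs, Lin, Mahabadi, Silwal and Tarnawski [BLM+24] leave optimal transport as an open direction. Here the destination of one record depends on all the other records. One could publish a private measure that is close to the data in Wasserstein distance, but this takes exponentially many records in the dimension [BSV24a]. This leads to our question.

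> *Which transport costs can be answered from one private summary of high-dimensional data, and with what error and running time?*

**Definition 1.1 (Transport queries).** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Identify $X=(x_1,\dots,x_n)\in\mathbb B^n$ with the measure that puts mass one on each record. For measures of equal mass, let
$$\mathrm{OT}(\mu,\nu):=\min_{\pi}\int\|x-y\|^2\,d\pi(x,y),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. A *$k$-target* is a measure of mass $n$ on $\mathbb B$ with at most $k$ atoms. A function $\widehat T$ is *$(k,\gamma,E)$-accurate* if
$$|\widehat T(\nu)-\mathrm{OT}(X,\nu)|\le\gamma\,\mathrm{OT}(X,\nu)+E\qquad\text{for every $k$-target }\nu .$$
A *synopsis* is a pair $(S,\Delta)$, where $S$ is a finitely supported measure of mass $n$ on $3\mathbb B$ and $\Delta\ge0$. It answers with $\widehat T(\nu)=\mathrm{OT}(S,\nu)+\Delta$.

Costs range up to $4n$, so the additive error is small when $E\ll n$.

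**Theorem 1.2 (Main result; informal version of Theorems 4.1, 4.2, 4.4 and 4.5).** *Fix the accuracy, and let $\epsilon=1$ and $\delta=1/\mathrm{poly}(n)$. In high dimension, the optimal additive error for privately answering all $k$-target queries is $\widetilde\Theta(k\sqrt d)$. Error $\widetilde O(k\sqrt d+k^{O(1)})$ is achievable in time $\mathrm{poly}(n,d,k)$. For entropic transport to arbitrary measures, the number of records required is $e^{\Theta(1/\eta)}\sqrt d$, up to logarithms.*

The paper makes the following contributions.

- We show that noisy attention outputs at random queries form an accurate synopsis (Theorem 4.1).
- We reach the optimal error in $k$ and $d$ by testing a candidate synopsis in a fresh low-dimensional sketch in each round (Theorems 4.2 and 4.5).
- We derive guarantees for size-constrained clustering and entropic transport (Corollary 4.3 and Theorem 4.4).
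- We show that improving the exponent $1/\gamma^2$ of the polynomial-time algorithm would give subexponential-time private synthetic data for two-way marginals (Theorem 4.6).

All guarantees hold for all queries simultaneously, so queries may be chosen after inspecting the synopsis.

## 2 Related Works

**Private Optimal Transport.** Private synthetic measures have Wasserstein error of order $(\epsilon n)^{-1/d}$ [BSV24a], with better guarantees for data of low intrinsic dimension [He26]. Other work trains one generator with a private Sinkhorn loss [CBV+21] or estimates one smooth transport map [LRIL26]. Without privacy, costs to $k$-atom measures [FHN+19] and entropic costs [GCB+19] are known to avoid the rate $n^{-1/d}$. We know of no earlier private structure for all $k$-target queries whose error and running time are both polynomial in $k$ and $d$.

**Private Clustering and Coresets.** The $k$-means cost of a set of centers is the minimum of $\mathrm{OT}(X,\nu)$ over the weights of $\nu$. A $k$-means coreset preserves this minimum and makes no promise about other weights. Feldman, Fiat, Kaplan and Nissim [FFKN09] give pure-DP coresets with relative error $\gamma$ and additive error $\widetilde O_\gamma(kd/\epsilon)$, in time exponential in $k$ and $d$. The polynomial-time coresets of [KS18] lose a constant factor. Ghazi et al. [GGK+26] rule out efficient coresets with relative error $\Theta(1/d^2)$, assuming one-way functions. For finding a single unconstrained solution, additive error $\widetilde O(k\sqrt d/\epsilon)$ is achievable with a constant ratio [CNX21], and its dependence on $k$ and $d$ is necessary [PTU24]. Error $\widetilde O((k\sqrt d+k^{O_\gamma(1)})/\epsilon)$ is achievable within a factor $1+\gamma$ of any non-private ratio [GKM20]. We obtain additive errors of these two forms while answering every transport query.

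**Tools Used in the Proofs.** Offsets and projection to principal components come from [FSS13], and private principal components from [DTTZ14]. Grouping points by their distance to an approximate solution is due to [Che09], and was applied to capacities in [CL19]. Decomposing a measure by a Gaussian observation appears in [Eld20, EM22], and replacing records by noisy group means in [BSV24b]. Selecting among random candidates by importance weights appears in [HPH19]. As in [KLS+24], we privatize the numerator and the normalizer of an attention output separately. We also linearize with polynomial feature maps, as do [AS23, KLS+24]. Our second algorithm builds on private multiplicative weights [HR10, HLM12] and on random projections for private clustering [BDL+17, GKM20].

## 3 Preliminary

**Notations.** Norms are Euclidean unless marked, including norms of tensors. We write $\Pi_F$ for orthogonal projection onto a subspace $F$, and $\mathrm{clip}_L$ for truncation to $[-L,L]$. Throughout, $n\ge2$, $k\le n$, $\gamma\in(0,0.05]$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The notation $\widetilde O$ hides factors polylogarithmic in $n,d,1/\gamma,1/\epsilon,1/\delta$. Running times count operations on real numbers.

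**Differential Privacy Definitions.** The size $n$ is public. Two datasets are neighbors if they differ in one record.

**Definition 3.1 ($(\epsilon,\delta)$-DP, see [DR14]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$.

**Definition 3.2 (Entropic transport).** For probability measures $\mu,\nu$ and $\eta>0$,
$$\mathrm{OT}_\eta(\mu,\nu):=\min_\pi\int\|x-y\|^2d\pi+\eta\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$

## 4 Main Results: Optimal Transport

Both upper bounds use Algorithm 1, with different subroutines in Step 6. Set
$$D:=\min\{d,\lceil k/\gamma^2\rceil\},\qquad \mathcal R:=\{2(1+\gamma)^{-j}:0\le j\le\lceil\log_{1+\gamma}(2\sqrt n)\rceil\}.$$
Given a set $A$ of $k$ anchors, a *shell* is a pair $s=(a_s,\rho_s)\in\mathcal K:=A\times\mathcal R$. There are $O(k\gamma^{-1}\log n)$ shells. A *profile* $\sigma$ assigns to each shell a finitely supported distribution $\sigma_s$ on the unit ball of $\mathbb R^D$.

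> **Algorithm 1: DPTransport**
>
> **Init**$(X,k,\gamma,\epsilon,\delta)$. Steps 1, 2, 3, 5 and 6 each have budget $(\epsilon/5,\delta/5)$.
>
> 1. Compute private $k$-means centers $A\subset\mathbb B$ (Lemma A.3). Let $a_i$ be the anchor nearest to $x_i$. Put $r_i:=x_i-a_i$ and $V_X:=\sum_i\|r_i\|^2$.
> 2. Release $\widehat V$, which is $V_X$ plus Laplace noise.
> 3. Release $\sum_i r_ir_i^\top$ plus symmetric Gaussian noise. Let $P$ project onto the top $D$ eigenvectors of the result. Use them to identify the range of $P$ with $\mathbb R^D$.
> 4. Let $\rho_i$ be the least element of $\mathcal R$ with $\rho_i\ge\|r_i\|$, and put $s(i):=(a_i,\rho_i)$. Obtain $u_i$ from $Pr_i/\rho_i$ by rounding each coordinate toward zero to a multiple of $\gamma/\sqrt D$.
> 5. Add Laplace noise to the shell sizes $n_s$. Let $\widehat n$ be an $\ell_1$-nearest nonnegative vector with sum $n$.
> 6. Compute a private profile $\sigma$ from the pairs $(s(i),u_i)$, by Algorithm 2 or 3.
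> 7. Let $S:=\sum_s\widehat n_s\cdot\mathrm{Law}(a_s+\rho_su)$ with $u\sim\sigma_s$. Let $\Delta:=\max\{0,\widehat V-\sum_s\widehat n_s\rho_s^2\,\mathbb E_{\sigma_s}\|u\|^2\}$.
>
> **Query**$(\nu)$. Return $\mathrm{OT}(S,\nu)+\Delta$.

In the next two theorems, the algorithm is run with $\gamma$ divided by an absolute constant.

**Theorem 4.1 (Polynomial time).** *DPTransport with Algorithm 2 supports the following operations.*

- ***Init*** *is $(\epsilon,\delta)$-DP and takes time $(2k)^{O(1/\gamma^2)}\mathrm{poly}(n,d)$. The measure $S$ has $(2k)^{O(1/\gamma^2)}\log n$ atoms.*
- ***Query*** *solves one transportation problem on $S$ and uses no further privacy budget. With probability $0.9$, it is $(k,\gamma,E)$-accurate for*
$$E=\widetilde O\Big(\frac{k\sqrt d}{\epsilon\gamma}+\frac{(2k)^{O(1/\gamma^2)}}{\epsilon}\Big).$$

**Theorem 4.2 (Near-optimal error).** *DPTransport with Algorithm 3 is $(\epsilon,\delta)$-DP and takes time $(nd/\gamma)^{O(k\log(2k)/\gamma^2)}$. With probability $0.9$, it is $(k,\gamma,E)$-accurate for*
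$$E=\widetilde O\Big(\frac{k\sqrt d}{\epsilon\gamma}+\frac{k\sqrt D}{\epsilon\gamma^5}\Big)\le\widetilde O\Big(\frac{k\sqrt d}{\epsilon\gamma^5}\Big).$$

Capacitated, balanced and lower-bounded $k$-means all minimize $\mathrm{OT}(X,\nu)$ over a family of $k$-targets. That family may be chosen after the release.

**Corollary 4.3 (Constrained clustering).** *Let $(S,\Delta)$ be $(k,\gamma,E)$-accurate, and let $\mathcal N$ be any family of $k$-targets. If $\widehat\nu\in\mathcal N$ minimizes $\mathrm{OT}(S,\cdot)$ over $\mathcal N$ within a factor $w\ge1$, then*
$$\mathrm{OT}(X,\widehat\nu)\le(1+3\gamma)\,w\inf_{\nu\in\mathcal N}\mathrm{OT}(X,\nu)+3wE.$$

**Theorem 4.4 (Entropic transport to arbitrary targets).** *Let $\eta\in(0,1]$ and $\alpha\in(0,0.1]$. Given $n\ge\widetilde O(e^{32/\eta}\sqrt d/(\epsilon\alpha^8))$ records, an $(\epsilon,\delta)$-DP algorithm outputs a synopsis such that, with probability $0.9$,*
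$$|\mathrm{OT}_\eta(S/n,\nu)+\Delta/n-\mathrm{OT}_\eta(X/n,\nu)|\le\alpha$$
*for every probability measure $\nu$ on $\mathbb B$. For fixed $\eta$ and $\alpha$, the same guarantee holds with $\widetilde O(\sqrt d/\epsilon)$ records and time $\mathrm{poly}(n,d)$.*

The next theorem applies to any output format and any running time. It is a consequence of [PTU24].

**Theorem 4.5 (Error lower bounds).** *There are constants $c,C>0$ such that the following holds for every $(1,1/(4n^2))$-DP algorithm that succeeds with probability $0.9$ on every input.*

1. *If $d\ge C$, $k\le\min\{n/2,2^{cd}\}$, and the output is $(k,1/2,E)$-accurate, then $E\ge\min\{n/960,\ ck\sqrt d/\log^{3/2}(kd)\}$.*
2. *If $\eta\le1$, $d\ge C\eta^{-3}$, and the output estimates $\mathrm{OT}_\eta(X/n,\nu)$ within $1/2000$ for all $\nu$ on $\mathbb B$, then $n\ge c\,e^{c/\eta}\sqrt d/\log^{3/2}d$.*

**Theorem 4.6 (Running time).** *Let $t\ge1$ and $q\ge2$ be integers, and put $L=qt$, $k=4^t$ and $d=q2^t$. Records in $\{0,1\}^L$ can be encoded one by one into $\mathbb B$ so that any $(k,0,\alpha n)$-accurate synopsis decodes efficiently into synthetic data whose two-way marginals have error at most $2\alpha\sqrt q$. Consequently:*

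1. *If one-way functions exist, then for some $c>0$ no polynomial-time $(1,n^{-\omega(1)})$-DP algorithm outputs a $(4,c/\sqrt d,\mathrm{poly}(d,\log n))$-accurate synopsis with probability $0.9$.*
2. *Suppose a private algorithm outputs $(k,0,\alpha n)$-accurate synopses with both $n$ and running time at most $f(\alpha)\,d^{O(1)}k^{o(1/\alpha^2)}$, for some function $f$. Then for every $c>0$, private synthetic data for two-way marginals with any fixed error can be computed from $O(2^{cL})$ records in time $O(2^{cL})$.*

## 5 Key Data Structures: Private Profiles

### 5.1 Technique Overview

For a point $x=a+r$, expand the cost around its anchor:
$$\|x-y\|^2=\|r\|^2+\|y-a\|^2-2\langle r,y-a\rangle.\tag{1}$$
The first term does not depend on the transport plan, and the offset $\Delta$ accounts for it. A $k$-target sees the residual $r$ only through $k$ inner products. We may therefore move records a long way, provided that every set of $k$ directions sees little of the movement on average. A transport plan for the data then gives a plan for the synopsis with the same weights and nearly the same cost, and conversely.

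Steps 1 to 5 reduce the task to residuals in a unit ball of dimension $D$. The rest of this section describes two ways to summarize them.

### 5.2 Attention at Gaussian Queries

Take a random residual $u$ from a shell and observe $g=\lambda u+\xi$, where $\xi$ is standard Gaussian. The posterior mean $\mathbb E[u\mid g]$ is a softmax attention output with query $g$, in which the records are both keys and values. It satisfies
$$u-\mathbb E[u\mid g]=-(\xi-\mathbb E[\xi\mid g])/\lambda .$$
The displacement is thus subgaussian at scale $1/\lambda$ in every direction, whatever the data. Taking $\lambda\approx\sqrt{\log k}/\gamma$ controls any $k$ directions. A polynomial feature map then shows that $e^{O(\lambda^2)}$ public queries suffice, in any dimension.

> **Algorithm 2: AttentionProfile**
>
> 1. Set $p:=\lceil\log_2(2k)\rceil$, $\lambda:=\sqrt{8p}/\gamma$ and $M:=\lceil e^{\lambda^2}(2/\gamma)^{4p}\rceil$. Draw independent $g_1,\dots,g_M\sim N(0,I_D)$.
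> 2. Set $\widetilde w_{ij}:=e^{\lambda\langle g_j,u_i\rangle}/\sum_{j'}e^{\lambda\langle g_{j'},u_i\rangle}$.
> 3. For all $s,j$, release $\widehat N_{s,j}$ and $\widehat v_{s,j}$. These are $\sum_{i:s(i)=s}\widetilde w_{ij}$ and $\sum_{i:s(i)=s}\widetilde w_{ij}u_i$, with Laplace noise of scale $10(1+\sqrt D)/\epsilon$ in every coordinate.
> 4. Let $\widehat u_{s,j}$ be the projection of $\widehat v_{s,j}/\widehat N_{s,j}$ onto the unit ball, or $0$ if $\widehat N_{s,j}\le0$.
> 5. Let $\sigma_s$ give $\widehat u_{s,j}$ weight proportional to $\max\{\widehat N_{s,j},0\}$. Use equal weights if these all vanish.

### 5.3 Multiplicative Weights with Fresh Sketches

By duality, a wrong transport cost is witnessed by a linear test described by $k$ centers and $k$ prices. Such a test has $\widetilde O(kd)$ bits, which is too many to select privately in each round. For a *fixed* candidate profile, however, a witness survives a random projection to $O(\log(2k)/\gamma^2)$ dimensions. There it has only $\widetilde O(k/\gamma^2)$ bits. We draw a new projection after every update, so no projection has to work for all targets. For fixed $\gamma$, composing $\widetilde O(D)$ rounds gives error $\widetilde O(k\sqrt D/\epsilon)$.

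Let $\ell:=\lceil C\log(2k)/\gamma^2\rceil$ for a large constant $C$. A *sketch* is an $\ell\times d$ matrix $J$ with independent uniform entries $\pm1/\sqrt\ell$. Consider vectors $z_1,\dots,z_k\in(nd\ell)^{-1}\mathbb Z^\ell$ of norm at most $\sqrt d$, and prices $b_1,\dots,b_k\in n^{-1}\mathbb Z\cap[-24d,24d]$. They define
$$h_z(s,u;j):=\|z_j-Ja_s\|^2-2\rho_s\,\mathrm{clip}_{\rho_s/\gamma}\big(\langle Ju,z_j-Ja_s\rangle\big),$$
$$f_{z,b}(s,u):=\min_j\big(h_z(s,u;j)-b_j\big),\qquad \varphi_s(u):=\frac{\gamma}{2\rho_s^2}\big(f_{z,b}(s,u)-f_{z,b}(s,0)\big).$$
Clipping ensures $|\varphi_s(u)|\le1$. Let $Q(J)$ consist of all these tests $\varphi$ and their negatives. Define
$$\mathrm{score}(\varphi;\sigma):=\sum_{i=1}^n\rho_i^2\Big(\varphi_{s(i)}(u_i)-\mathbb E_{u\sim\sigma_{s(i)}}\varphi_{s(i)}(u)\Big).$$

> **Algorithm 3: SketchedProfile**
>
> 1. Let $U$ be the set of points of $(\gamma/\sqrt D)\mathbb Z^D$ in the unit ball. Set $T:=\lceil\gamma^{-4}\ln|U|\rceil$. Let every $\sigma^1_s$ be uniform on $U$.
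> 2. For $t=1,\dots,T$:
>    - Draw a fresh sketch $J_t$.
>    - Select $\varphi^t\in Q(J_t)$ by the exponential mechanism for $\mathrm{score}(\cdot;\sigma^t)$, with parameter $\epsilon'=\Theta(\epsilon/\sqrt{T\ln(5/\delta)})$.
>    - Set $\sigma_s^{t+1}(u)\propto\sigma^t_s(u)\exp(\gamma^2\varphi^t_s(u))$ for every $s$.
> 3. Return $\sigma^t$ for a uniformly random $t\in[T]$.

## 6 Discussion

**Can unregularized queries have arbitrary support?** Not with few records. The proof of Theorem 4.5(2), applied with $k=\lfloor n/2\rfloor$, shows that small constant average error for all targets needs $n\ge\exp(d^{\Omega(1)})$. Some restriction, such as bounded support or regularization, is unavoidable.

**What remains open?** The polynomial-time algorithm has near-optimal error once $d\ge(2k)^{C/\gamma^2}$ for a large constant $C$. For smaller $d$, we do not know whether optimal error and polynomial time can be achieved together. We have not optimized the power of $\gamma$ in Theorem 4.2. Our proofs use the quadratic cost through Eq. (1). Finally, Theorem 4.6 is conditional and concerns synopses, so other output formats might be faster.

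## 7 Conclusion

We determined, up to logarithms, how the error of privately releasing all transport costs depends on the dimension and on the support size of the queries. For fixed relative error, answering every query costs the same additive error as finding one good $k$-means solution. The same summaries support size-constrained clustering and entropic transport to arbitrary measures.

---

# Appendix

**Roadmap.** Section A collects the cited tools. Section B reduces the problem to computing a profile. Sections C and D analyze Algorithms 2 and 3. Section E proves the main upper bounds, Section F treats entropic transport, and Section G proves the lower bounds.

## A More Preliminary

### A.1 Probability Tools

**Fact A.1 (Sketches).** *Every sketch has $\|J\|_{\rm op}\le\sqrt d$. For any fixed list of at most $k^2$ pairs $u,\theta\in\mathbb B$,*
$$\mathbb E\max_{(u,\theta)}\big(\langle Ju,J\theta\rangle-\langle u,\theta\rangle\big)^2\le\gamma^2/4.$$

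*Proof.* The Frobenius norm of $J$ is $\sqrt d$. The variable $\langle Ju,J\theta\rangle$ is an average of $\ell$ independent variables with mean $\langle u,\theta\rangle$ and subexponential norm $O(1)$. By Bernstein's inequality [Ver18, Section 2.8], it deviates by more than $t$ with probability at most $2e^{-c\ell\min\{t,t^2\}}$. A union bound and integration give the claim when the constant in $\ell$ is large enough. ∎

### A.2 DP Facts

**Fact A.2 ([DR14]).**

- *Laplace noise of scale $\Delta_1/\epsilon$ gives $\epsilon$-DP for $\ell_1$-sensitivity $\Delta_1$. Gaussian noise of standard deviation $O(\Delta_2\sqrt{\log(1/\delta)}/\epsilon)$ gives $(\epsilon,\delta)$-DP for $\ell_2$-sensitivity $\Delta_2$.*
- *For a score of sensitivity $O(1)$ on a finite set $Q$, the $\epsilon'$-DP exponential mechanism has expected score within $O((1+\ln|Q|)/\epsilon')$ of the maximum.*
- *Privacy parameters add under adaptive composition and are preserved by post-processing. For a small constant $c$, any $T$ adaptive steps that are each $c\epsilon/\sqrt{T\ln(1/\delta)}$-DP are together $(\epsilon,\delta)$-DP.*

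Write $\mathrm{OPT}_k$ for the optimal $k$-means cost of $X$. It equals the minimum of $\mathrm{OT}(X,\nu)$ over $k$-targets.

**Lemma A.3 ([CNX21]).** *A polynomial-time $(\epsilon,\delta)$-DP algorithm outputs $k$ centers in $\mathbb B$ whose $k$-means cost is $O(\mathrm{OPT}_k)+\widetilde O(k\sqrt d/\epsilon)$ with probability $0.99$.*

Projecting centers onto $\mathbb B$ cannot increase their cost. Any constant success probability can be raised to $0.99$ by running a constant number of copies and comparing noisy costs.

**Lemma A.4 ([PTU24, Theorem 1.16], with ratio $3$).** *There are constants $c,C>0$ with the following property. Let $d\ge C$, $k\le2^{cd}$ and $n\ge k+80\xi$. Suppose a $(1,0.9/(4nk))$-DP algorithm returns, on every input and with probability $0.9$, $k$ centers of cost at most $3\,\mathrm{OPT}_k+\xi$. Then $\xi\ge ck\sqrt d/\log^{3/2}(kd)$.*

**Lemma A.5 ([UV11]).** *If one-way functions exist, there is $\alpha_0>0$ such that the following holds for every polynomial $n=n(L)$. No polynomial-time $(1,n^{-\omega(1)})$-DP algorithm maps $n$ records in $\{0,1\}^L$ to synthetic records that preserve all two-way marginals within $\alpha_0$ with probability $0.89$.*

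### A.3 Transport Facts

**Fact A.6 (Duality, see [PC19]).** *The optimal cost of transporting a finitely supported measure $Z$ to weights $\nu_1,\dots,\nu_k$ under a cost $h$ is*
$$\max_b\ \int\min_j\big(h(\omega,j)-b_j\big)\,dZ(\omega)+\sum_jb_j\nu_j.$$
*If $|h|\le K$, some maximizer has $\|b\|_\infty\le2K$. For compactly supported probability measures,*
$$\mathrm{OT}_\eta(\mu,\nu)=\sup_{\psi\text{ continuous}}\int\psi\,d\nu+\int f_\psi\,d\mu,\qquad f_\psi(x):=-\eta\ln\int e^{(\psi(y)-\|x-y\|^2)/\eta}d\nu(y).$$

To see the bound on $b$, take an optimal dual pair $(f,b)$ and replace $b_j$ by $\min_\omega(h(\omega,j)-f(\omega))$. These values differ by at most $2K$, and they can be shifted so that $b_1=0$.

## B Reduction to Profiles

### B.1 Perturbing the Cost

An *anchored measure* $Z$ is a measure of mass $n$ on a finite set. Each element $\omega$ carries an anchor $a(\omega)\in\mathbb B$ and a residual $r(\omega)\in2\mathbb B$, and represents the point $a+r$. Put
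$$h(\omega,y):=\|y-a\|^2-2\langle r,y-a\rangle,\qquad V(Z):=\int\|r\|^2dZ.$$
Then $|h|\le12$ for $y\in\mathbb B$. Let $G(Z,\nu)$ be the optimal cost of transporting $Z$ to $\nu$ under $h$. Eq. (1) gives
$$\mathrm{OT}(Z,\nu)=V(Z)+G(Z,\nu).\tag{2}$$
From now on, $c_1,\dots,c_k$ denote the atoms of the target $\nu$.

**Lemma B.1 (Cost perturbation).** *Assume the following.*

- *$Z$ is an anchored measure, $\nu$ is a $k$-target, and $0\le t\le1/2$.*
- *A cost $h'$ satisfies $|h'(\omega,j)-h(\omega,c_j)|\le t\|c_j-a(\omega)\|^2+e(\omega)$ for all $\omega,j$.*

*Then the optimal cost $G'$ under $h'$ satisfies*
$$|G'-G(Z,\nu)|\le2t\big(G(Z,\nu)+2V(Z)\big)+\int e\,dZ.$$

*Proof.* We have
$$\|y-a\|^2\le2\|y-a-r\|^2+2\|r\|^2=2h+4\|r\|^2,$$
where the first step is the squared triangle inequality and the second is Eq. (1). Hence
$$(1-2t)h-4t\|r\|^2-e\ \le\ h'\ \le\ (1+2t)h+4t\|r\|^2+e.$$
Both coefficients of $h$ are nonnegative, and the integrals of the other terms do not depend on the plan. Minimizing over plans proves the claim. ∎

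Splitting an atom into pieces with identical costs does not change an optimal value. So the lemma also compares two anchored measures: take $Z$ to be a coupling of them, with $h$ read from the first coordinate and $h'$ from the second.

### B.2 Preprocessing

**Lemma B.2 (Good event).** *There is $E_0=\widetilde O(k\sqrt d/(\epsilon\gamma))$, with $E_0\ge1$, such that with probability $0.96$ Steps 1 to 5 satisfy all of the following.*

1. *$V_X\le O(\mathrm{OPT}_k)+E_0$.*
2. *$|\widehat V-V_X|\le E_0$.*
3. *$\sum_s|\widehat n_s-n_s|\le E_0$.*
4. *$\sum_i\|\Pi_F(I-P)r_i\|^2\le2\gamma^2V_X+\gamma E_0$ for every subspace $F$ of dimension at most $2k$.*

*Proof.* We show that each item holds with probability $0.99$. Item 1 is Lemma A.3. Items 2 and 3 follow from Markov's inequality. The expected errors are $O(1/\epsilon)$ and $O(|\mathcal K|/\epsilon)$, since the correction in Step 5 at most doubles the $\ell_1$ error.

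Item 4 is trivial if $D=d$, so suppose $D<d$. Let $H:=\sum_ir_ir_i^\top$ and let $\widehat H$ be its noisy version. With probability $0.99$, we have $\|\widehat H-H\|_{\rm op}\le\tau:=O(\sqrt{d\log(1/\delta)}/\epsilon)$ [Ver18, Section 4.4]. Then
$$\|(I-P)H(I-P)\|_{\rm op}\le\lambda_{D+1}(\widehat H)+\tau\le\lambda_{D+1}(H)+2\tau\le V_X/D+2\tau,$$
where the first step uses the definition of $P$, the second is Weyl's inequality, and the third uses $\mathrm{tr}\,H=V_X$. The sum in item 4 equals $\mathrm{tr}(\Pi_F(I-P)H(I-P))$, which is at most $2\gamma^2V_X+4k\tau$. It suffices to take $E_0\ge4k\tau/\gamma$. ∎

For the accuracy analysis, fix an outcome of Steps 1 to 5 in this event. Fix also a number $E\ge E_0$, and set
$$V:=V_X+E/\gamma,\qquad\Lambda(\nu):=\mathrm{OT}(X,\nu)+V.$$
Note that $1\le E\le\gamma V$. Item 1 and $\mathrm{OPT}_k\le\mathrm{OT}(X,\nu)$ give
$$\gamma\Lambda(\nu)=O(\gamma\,\mathrm{OT}(X,\nu)+E).\tag{3}$$
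Consecutive radii have ratio $1+\gamma$, and the smallest is at most $n^{-1/2}$. Therefore
$$\sum_sn_s\rho_s^2\le(1+\gamma)^2V_X+1\le2V.\tag{4}$$

We regard $X$ as anchored by the pairs $(a_i,r_i)$. For a profile $\sigma$, let $X[\sigma]$ give mass $n_s\sigma_s(u)$ to $(s,u)$, with anchor $a_s$ and residual $\rho_su$. By Eq. (4), $V(X[\sigma])\le2V$. Let $\sigma^*_s$ be the empirical distribution of the $u_i$ in shell $s$, or the point mass at $0$ if the shell is empty.

**Lemma B.3 (An accurate profile suffices).** *For every $k$-target $\nu$, the following hold.*

1. *$|G(X[\sigma^*],\nu)-G(X,\nu)|\le10\gamma\Lambda(\nu)$. In particular, $G(X[\sigma^*],\nu)+4V\le5\Lambda(\nu)$.*
2. *The synopsis built from any profile $\sigma$ satisfies*
$$|\mathrm{OT}(S,\nu)+\Delta-\mathrm{OT}(X,\nu)|\le|G(X[\sigma],\nu)-G(X[\sigma^*],\nu)|+O(\gamma\Lambda(\nu)).$$

*Proof.* **Part 1.** Let $F$ be the span of $A$ and the atoms of $\nu$, so $\dim F\le2k$. Replacing $r_i$ by $\rho_iu_i$ changes the cost at $c_j$ by
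$$2|\langle r_i-\rho_iu_i,c_j-a_i\rangle|\le\gamma\|c_j-a_i\|^2+e_i,\qquad e_i:=\gamma^{-1}\|\Pi_F(r_i-\rho_iu_i)\|^2.$$
The rounding in Step 4 gives $\|Pr_i-\rho_iu_i\|\le\gamma\rho_i$. Thus
$$\sum_ie_i\le\frac2\gamma\sum_i\|\Pi_F(I-P)r_i\|^2+2\gamma\sum_i\rho_i^2\le8\gamma V,$$
where the last step uses Lemma B.2(4) and Eq. (4). Also $G(X,\nu)+2V_X=\mathrm{OT}(X,\nu)+V_X\le\Lambda(\nu)$. Lemma B.1 with $t=\gamma$ proves the first claim. The second follows from $G(X,\nu)\le\mathrm{OT}(X,\nu)$.

**Part 2.** As an anchored measure, $S$ is $X[\sigma]$ with $\widehat n_s$ in place of $n_s$. The two can be coupled to agree outside mass $E$. Lemma B.1 with $t=0$ gives $|G(S,\nu)-G(X[\sigma],\nu)|\le24E$.

Next, $V(S)+\Delta=\max\{V(S),\widehat V\}$. This is at least $V_X-E$. By Eq. (4) and Lemma B.2, it is at most $(1+\gamma)^2V_X+1+4E$. So it differs from $V_X$ by $O(\gamma V)$. Combining these bounds with Part 1 and Eq. (2) finishes the proof. ∎

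## C Attention Profile

In Sections C.1 and C.2, fix a nonempty shell with residuals $u_1,\dots,u_m$, and omit the index $s$. Define
$$w(u,g):=e^{\lambda\langle g,u\rangle-\lambda^2\|u\|^2/2},\qquad\bar u(g):=\frac{\sum_iw(u_i,g)u_i}{\sum_iw(u_i,g)}.$$
For $g\sim N(0,I_D)$ and $\|u\|\le1$, we have $\mathbb E\,w(u,g)=1$ and $\mathbb E\,w(u,g)^2\le e^{\lambda^2}$. Put $w_{ij}:=w(u_i,g_j)/M$ and $\bar u_j:=\bar u(g_j)$. Below, $\Theta$ ranges over sets of at most $k$ vectors in the unit ball of $\mathbb R^D$.

### C.1 Attention Residuals

**Lemma C.1 (One direction).** *For every $\theta$ with $\|\theta\|\le1$,*
$$\mathbb E_g\ \frac1m\sum_iw(u_i,g)\,\langle u_i-\bar u(g),\theta\rangle^{2p}\le\gamma^{2p}.$$

*Proof.* Let $u$ be uniform on the list $u_1,\dots,u_m$, let $\xi\sim N(0,I_D)$ be independent, and put $Y:=\lambda u+\xi$. The function $w(u,\cdot)$ is the density of $N(\lambda u,I_D)$ with respect to $N(0,I_D)$. Hence $\bar u(Y)=\mathbb E[u\mid Y]$, and the left side equals $\mathbb E\langle u-\mathbb E[u\mid Y],\theta\rangle^{2p}$. Now
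$$\|\langle u-\mathbb E[u\mid Y],\theta\rangle\|_{L^{2p}}=\frac1\lambda\|\langle\xi-\mathbb E[\xi\mid Y],\theta\rangle\|_{L^{2p}}\le\frac2\lambda\|\langle\xi,\theta\rangle\|_{L^{2p}}\le\frac{2\sqrt{2p}}\lambda=\gamma.$$
The first step uses $u=(Y-\xi)/\lambda$. The second uses the triangle inequality and conditional Jensen. The third uses $(2p-1)!!\le(2p)^p$. ∎

**Lemma C.2 (All sets of $k$ directions).** *Let $\Xi:=\sup_\Theta\sum_{i,j}w_{ij}\max_{\theta\in\Theta}\langle u_i-\bar u_j,\theta\rangle^2$. Then $\mathbb E\,\Xi\le8\gamma^2m$.*

*Proof.* We use the feature map $x\mapsto x^{\otimes2p}$, for which $\langle x,\theta\rangle^{2p}=\langle x^{\otimes2p},\theta^{\otimes2p}\rangle$. Define
$$\Psi(g):=\frac1m\sum_iw(u_i,g)\,(u_i-\bar u(g))^{\otimes2p}.$$
Since $\|u_i-\bar u(g)\|\le2$, we have $\mathbb E\|\Psi(g)\|^2\le2^{4p}e^{\lambda^2}$. Independence and the choice of $M$ give
$$\mathbb E\Big\|\frac1M\sum_j\Psi(g_j)-\mathbb E\Psi\Big\|\le\frac{2^{2p}e^{\lambda^2/2}}{\sqrt M}\le\gamma^{2p}.$$
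Let $R:=\sup_{\|\theta\|\le1}\sum_{i,j}w_{ij}\langle u_i-\bar u_j,\theta\rangle^{2p}$. The last display, Cauchy–Schwarz and Lemma C.1 imply $\mathbb ER\le2m\gamma^{2p}$.

For any real numbers $t_\theta$,
$$\max_\theta t_\theta^2\le(2\gamma)^2+(2\gamma)^{2-2p}\sum_\theta t_\theta^{2p}.$$
Hence $\Xi\le4\gamma^2\sum_{i,j}w_{ij}+(2\gamma)^{2-2p}kR$. Taking expectations gives $\mathbb E\,\Xi\le4\gamma^2m(1+2k\cdot4^{-p})\le8\gamma^2m$. ∎

### C.2 Normalization and Noise

**Lemma C.3 (Coupling to the private output).** *Let $\sigma_j$ be the weight that Algorithm 2 gives to $\widehat u_j$. There is a nonnegative matrix $\kappa$ with row sums $1$ and column sums $m\sigma_j$ such that*
$$\Xi':=\sup_\Theta\sum_{i,j}\kappa_{ij}\max_{\theta\in\Theta}\langle u_i-\widehat u_j,\theta\rangle^2$$
*satisfies $\mathbb E\,\Xi'=O(\gamma^2m+MD/\epsilon)$.*

*Proof.* Put $W_i:=\sum_jw_{ij}$, $N_j:=\sum_iw_{ij}$ and $v_j:=\sum_iw_{ij}u_i=N_j\bar u_j$. Define
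$$\beta_j:=|\widehat N_j-N_j|+\|\widehat v_j-v_j\|,\qquad\beta:=\sum_i|W_i-1|+\sum_j\beta_j.$$

**Part 1: Size of the perturbation.** We have $\mathbb E|W_i-1|\le(e^{\lambda^2}/M)^{1/2}\le\gamma^2$. Since $\widetilde w_{ij}=w_{ij}/W_i$, we also have $\sum_j|\widetilde w_{ij}-w_{ij}|=|W_i-1|$. The Laplace noise for each $j$ has expected norm $O(D/\epsilon)$. Therefore $\mathbb E\beta\le3\gamma^2m+O(MD/\epsilon)$.

**Part 2: Locations.** We claim $N_j\|\widehat u_j-\bar u_j\|\le4\beta_j$. If $\widehat N_j<N_j/2$, then $N_j\le2\beta_j$, and the distance is at most $2$. Otherwise, projection onto the ball is a contraction, so
$$\|\widehat u_j-\bar u_j\|\le\|\widehat v_j-\widehat N_j\bar u_j\|/\widehat N_j\le2\beta_j/N_j.$$
The claim follows, and it implies $\sum_jN_j\|\widehat u_j-\bar u_j\|^2\le8\beta$.

**Part 3: Weights.** Write $\widehat N_j^+:=\max\{\widehat N_j,0\}$. Then
$$\sum_j|m\sigma_j-N_j|\le\Big|m-\sum_j\widehat N_j^+\Big|+\sum_j|\widehat N_j^+-N_j|\le2\beta.$$
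We round $w$ to a coupling as in [AWR17]. First scale down each row whose sum exceeds $1$, which leaves total mass at least $m-\beta$. Then scale down each column whose sum exceeds $m\sigma_j$, which removes at most $2\beta$ more. Complete the result to a matrix $\kappa$ with the required marginals by adding mass at most $3\beta$.

The retained part is entrywise at most $w$, and each added unit of mass contributes at most $4$. Hence
$$\Xi'\le2\Xi+2\sum_jN_j\|\widehat u_j-\bar u_j\|^2+12\beta\le2\Xi+28\beta.$$
Lemma C.2 and Part 1 finish the proof. ∎

### C.3 Accuracy of the Profile

**Lemma C.4.** *Let $E\ge E_0+|\mathcal K|MD/(\epsilon\gamma)$. With probability $0.99$, the output of Algorithm 2 satisfies $|G(X[\sigma],\nu)-G(X[\sigma^*],\nu)|=O(\gamma\Lambda(\nu))$ for every $k$-target $\nu$.*

*Proof.* Let $\Xi'_s$ be the quantity of Lemma C.3 for shell $s$, and zero for an empty shell. That lemma and Eq. (4) give
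$$\mathbb E\sum_s\rho_s^2\Xi'_s=O(\gamma^2V+|\mathcal K|MD/\epsilon)=O(\gamma^2V).$$
By Markov's inequality, the sum is $O(\gamma^2V)$ with probability $0.99$. This event does not depend on a target.

Now fix any $\nu$. The matrices $\kappa$ form a coupling of $X[\sigma^*]$ and $X[\sigma]$ that preserves shells. In shell $s$, let $\Theta_s$ consist of the vectors $P(c-a_s)/\|c-a_s\|$ over the atoms $c$ of $\nu$, with $0/0:=0$. At each atom $c$, the costs of two coupled points differ by
$$2\rho_s|\langle u_i-\widehat u_{s,j},c-a_s\rangle|\le\gamma\|c-a_s\|^2+\frac{\rho_s^2}\gamma\max_{\theta\in\Theta_s}\langle u_i-\widehat u_{s,j},\theta\rangle^2.$$
By Lemma B.1 and Lemma B.3(1), the optimal values differ by at most $10\gamma\Lambda(\nu)+\gamma^{-1}\sum_s\rho_s^2\Xi'_s=O(\gamma\Lambda(\nu))$. ∎

## D Sketched Profile

Define
$$\mathrm{disc}(\sigma):=\mathbb E_J\max_{\varphi\in Q(J)}\mathrm{score}(\varphi;\sigma).$$
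The maximum is nonnegative, because $Q(J)$ is closed under negation. We first show that this one quantity controls all targets, and then that Algorithm 3 makes it small.

### D.1 From Sketched Tests to All Targets

**Lemma D.1.** *For every profile $\sigma$ and every $k$-target $\nu$,*
$$\Gamma:=|G(X[\sigma],\nu)-G(X[\sigma^*],\nu)|=O\big(\gamma\Lambda(\nu)+\mathrm{disc}(\sigma)/\gamma\big).$$

*Proof.* **Part 1: Choosing a sketch.** Fix $\sigma$ and $\nu$. Let $\theta$ range over the at most $k^2$ unit vectors $(c_j-a)/\|c_j-a\|$ with $a\in A$ and $c_j\ne a$. Put $\zeta(u):=\max_\theta|\langle Ju,J\theta\rangle-\langle u,\theta\rangle|$. By Fact A.1, Eq. (4) and Markov's inequality, each of the following holds with probability at least $3/4$:

- $|\|J\theta\|^2-1|\le\gamma$ for all these $\theta$;
- $\int\rho_s^2\zeta(u)^2\,d(X[\sigma]+X[\sigma^*])\le4\gamma^2V$;
- $\max_{\varphi\in Q(J)}\mathrm{score}(\varphi;\sigma)\le4\,\mathrm{disc}(\sigma)$.

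Fix a sketch $J$ with all three properties. Let $z_j$ be $Jc_j$ rounded toward zero to the grid. Then $\|z_j\|\le\sqrt d$ and $\|z_j-Jc_j\|\le1/(nd)$.

**Part 2: Comparing costs.** Fix $(s,u)$ and $j$. Write $R:=\|c_j-a_s\|$ and $t:=\langle u,c_j-a_s\rangle$, so the true cost is $R^2-2\rho_st$. If clipping changes $t$, then $\rho_s<\gamma|t|$. In all cases, therefore,
$$2\rho_s|t-\mathrm{clip}_{\rho_s/\gamma}(t)|\le2\gamma t^2\le2\gamma R^2.$$
Since $\|J\|_{\rm op}\le\sqrt d$, replacing $Jc_j$ by $z_j$ changes $h_z$ by at most $8/n$. Hence
$$|h_z(s,u;j)-(R^2-2\rho_st)|\le\gamma R^2+2\rho_s\zeta(u)R+2\gamma R^2+\frac8n\le4\gamma R^2+\frac{\rho_s^2\zeta(u)^2}\gamma+\frac8n.$$
The first step uses the first property of $J$ and the fact that clipping is $1$-Lipschitz. The second is the AM–GM inequality.

Let $G_z^*$ and $G_z$ be the optimal costs under $h_z$ for $X[\sigma^*]$ and $X[\sigma]$. Apply Lemma B.1 with parameter $4\gamma$ to both measures. Using Lemma B.3(1) and the second property of $J$, we get
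$$\Gamma\le|G_z^*-G_z|+8\gamma\cdot5\Lambda(\nu)+8\gamma\big(5\Lambda(\nu)+\Gamma\big)+4\gamma V+16.\tag{5}$$

**Part 3: Duality.** We have $|h_z|\le12d$. Take a maximizer $b\in[-24d,24d]^k$ from Fact A.6 for the larger of $G_z^*$ and $G_z$. It is also feasible for the other problem. Rounding $b$ to multiples of $1/n$ changes $f_{z,b}$ by at most $1/n$ pointwise. With $b$ so rounded,
$$|G_z^*-G_z|\le\Big|\int f_{z,b}\,d(X[\sigma^*]-X[\sigma])\Big|+2=\frac2\gamma|\mathrm{score}(\varphi;\sigma)|+2\le\frac8\gamma\mathrm{disc}(\sigma)+2,$$
where $\varphi$ is the test defined by $(z,b)$. The second step holds because both measures give mass $n_s$ to shell $s$, so the terms $f_{z,b}(s,0)$ cancel. The last step is the third property of $J$.

Substitute this into Eq. (5), and use $8\gamma\le0.4$ and $1\le\gamma V$. ∎

### D.2 Convergence

**Lemma D.2.** *There is $E_1=\widetilde O(k\sqrt D/(\epsilon\gamma^5))$ with the following property. If $E\ge E_0+E_1$, then the output of Algorithm 3 has $\mathrm{disc}(\sigma)\le400\gamma^2V$ with probability $0.99$.*

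*Proof.* By the update rule and Hoeffding's lemma, every shell satisfies
$$\mathrm{KL}(\sigma_s^*\|\sigma_s^{t})-\mathrm{KL}(\sigma_s^*\|\sigma_s^{t+1})\ge\gamma^2\big(\mathbb E_{\sigma_s^*}\varphi_s^t-\mathbb E_{\sigma_s^t}\varphi_s^t\big)-\gamma^4/2.$$
The initial divergence is at most $\ln|U|\le\gamma^4T$. Sum over $t$, multiply by $n_s\rho_s^2$, and sum over shells. Eq. (4) gives
$$\frac1T\sum_{t=1}^T\mathrm{score}(\varphi^t;\sigma^t)\le3\gamma^2V.$$

Counting grid points gives $\ln|U|=O(D\log(D/\gamma))$ and $\ln|Q(J)|=O(k\ell\log(nd\ell))$. By Fact A.2, the expected loss of each selection is at most
$$\tau=O\big(k\ell\log(nd\ell)/\epsilon'\big)=\widetilde O\big(k\sqrt D/(\epsilon\gamma^4)\big).$$
Set $E_1:=\tau/\gamma$, so that $\tau\le\gamma E\le\gamma^2V$.

The sketch $J_t$ is independent of $\sigma^t$. Therefore $\mathbb E\,\mathrm{disc}(\sigma^t)\le\mathbb E\,\mathrm{score}(\varphi^t;\sigma^t)+\tau$. Averaging over $t$ shows that the output has $\mathbb E\,\mathrm{disc}(\sigma)\le4\gamma^2V$. Markov's inequality finishes the proof. ∎

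## E Proof of Main Results

*Proof of Theorems 4.1 and 4.2.*

**Proof of Privacy.** Step 1 is private by Lemma A.3. Given $A$, the sum $V_X$ has sensitivity $4$, and $\sum_ir_ir_i^\top$ has Frobenius sensitivity at most $8$. Given $A$ and the released eigenvectors, the pair $(s(i),u_i)$ depends only on $x_i$. So the shell sizes have $\ell_1$-sensitivity $2$.

In Algorithm 2, the weights $\widetilde w_{ij}$ of a record sum to one. That record contributes $\ell_1$-norm at most $1+\sqrt D$ to all released statistics together, so their sensitivity is at most $2(1+\sqrt D)$.

In Algorithm 3, the set $Q(J_t)$ and the profile $\sigma^t$ depend only on earlier releases and independent randomness. Each record contributes a term in $[-8,8]$ to the score, so its sensitivity is at most $16$.

By Fact A.2, each of the five private steps meets its budget, and the whole algorithm is $(\epsilon,\delta)$-DP. Step 7 and all queries are post-processing.

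**Proof of Error.** Condition on the event of Lemma B.2. For Algorithm 2, take $E=E_0+|\mathcal K|MD/(\epsilon\gamma)$ and apply Lemma C.4. For Algorithm 3, take $E=E_0+E_1$ and apply Lemmas D.1 and D.2. In both cases, with total probability at least $0.95$, every $k$-target satisfies
$$|\mathrm{OT}(S,\nu)+\Delta-\mathrm{OT}(X,\nu)|=O(\gamma\Lambda(\nu))=O(\gamma\,\mathrm{OT}(X,\nu)+E),$$
where the first step uses Lemma B.3(2) and the second is Eq. (3). Dividing $\gamma$ by a constant gives relative error $\gamma$. The stated additive errors follow from
$$\ln M=O\big(p/\gamma^2+p\log(1/\gamma)\big)=O(\log(2k)/\gamma^2).$$

**Proof of Running Time.** Steps 1 to 5 take time $\mathrm{poly}(n,d,1/\gamma)$. Algorithm 2 takes time $O((n+|\mathcal K|)MD)$ and produces at most $|\mathcal K|M$ atoms. Algorithm 3 takes time polynomial in $n$, $d$, $|\mathcal K|$, $T$, $|U|$ and the number of tests. All of these are at most $(nd/\gamma)^{O(k\log(2k)/\gamma^2)}$. ∎

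*Proof of Corollary 4.3.* For every $\nu\in\mathcal N$,
$$(1-\gamma)\mathrm{OT}(X,\widehat\nu)-E\le\mathrm{OT}(S,\widehat\nu)+\Delta\le w\big(\mathrm{OT}(S,\nu)+\Delta\big)\le w\big((1+\gamma)\mathrm{OT}(X,\nu)+E\big).$$
The outer steps use accuracy. The middle step uses the choice of $\widehat\nu$, together with $\Delta\ge0$ and $w\ge1$. Rearranging proves the claim. ∎

## F Entropic Transport

**Lemma F.1 (Potentials are preserved).** *Assume the following.*

- *$(S,\Delta)$ is $(k,0,\alpha n)$-accurate.*
- *$f(x)=\min_j(\|x-c_j\|^2-b_j)$, where $c_1,\dots,c_k\in\mathbb B$ and $b\in\mathbb R^k$.*

*Then $|\int f\,dS+\Delta-\int f\,dX|\le\alpha n$. The same bound holds for the soft minimum $f(x)=-\eta\ln\sum_je^{(b_j-\|x-c_j\|^2)/\eta}$.*

*Proof.* For every measure $Z$ of mass $n$,
$$\int f\,dZ=\min_{m\ge0,\ \sum_jm_j=n}\Big(\mathrm{OT}\big(Z,\textstyle\sum_jm_j\delta_{c_j}\big)-\sum_jm_jb_j\Big),$$
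since both sides minimize the same cost over all fractional assignments. Accuracy holds for every $m$, which proves the first claim.

For independent centered standard Gumbel variables $G_j$, we have $-\eta\ln\sum_je^{-t_j/\eta}=\mathbb E\min_j(t_j-\eta G_j)$. So the soft minimum is an average of functions covered by the first claim. ∎

**Lemma F.2 (From $k$-targets to all targets).** *Let $\eta\le1$, $\alpha\le1/2$ and $k\ge e^{32/\eta}/\alpha^2$. A $(k,0,\alpha n)$-accurate synopsis satisfies*
$$|\mathrm{OT}_\eta(S/n,\nu)+\Delta/n-\mathrm{OT}_\eta(X/n,\nu)|\le5\alpha$$
*for every probability measure $\nu$ on $\mathbb B$.*

*Proof.* Each function $f_\psi$ in Fact A.6 has the form
$$f_\psi(x)=\|x\|^2+\mathrm{const}-\eta\ln F(x),\qquad F(x)=\mathbb E_{y\sim\nu'}\,e^{2\langle x,y\rangle/\eta},$$
for some distribution $\nu'$ on $\mathbb B$. Consider the polynomial feature map
$$\Phi(x):=\big((2/\eta)^{j/2}x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$
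It satisfies $\langle\Phi(x),\Phi(y)\rangle=e^{2\langle x,y\rangle/\eta}$ and $\|\Phi(x)\|=e^{\|x\|^2/\eta}$. By the variance bound for $k$ independent samples from $\nu'$, there are $c_1,\dots,c_k\in\mathbb B$ with
$$\Big\|\frac1k\sum_j\Phi(c_j)-\mathbb E_{\nu'}\Phi\Big\|\le e^{1/\eta}/\sqrt k.$$
Put $F_k(x):=k^{-1}\sum_je^{2\langle x,c_j\rangle/\eta}$. On $3\mathbb B$, we have $|F_k-F|\le e^{10/\eta}/\sqrt k$ and $F\ge e^{-6/\eta}$. Hence $|F_k/F-1|\le\alpha$, and $\eta|\ln F_k-\ln F|\le2\alpha$.

Thus $f_\psi$ is within $2\alpha$ of a soft minimum over $k$ centers, uniformly on $3\mathbb B$. Lemma F.1 gives $|\int f_\psi\,dS+\Delta-\int f_\psi\,dX|\le5\alpha n$. Divide by $n$ and take the supremum over $\psi$ in Fact A.6. ∎

*Proof of Theorem 4.4.* Put $\alpha':=\alpha/5$, $k:=\lceil e^{32/\eta}/\alpha'^2\rceil$ and $\gamma:=\alpha'/8$. Since $\mathrm{OT}(X,\nu)\le4n$, a $(k,\gamma,E)$-accurate synopsis is $(k,0,\alpha'n)$-accurate once $E\le\alpha'n/2$. Theorem 4.2 ensures this for the stated $n$. For fixed $\eta$ and $\alpha$, Theorem 4.1 ensures it with $n=\widetilde O(\sqrt d/\epsilon)$ in polynomial time. Lemma F.2 completes the proof. ∎

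## G Lower Bounds

### G.1 Error

*Proof of Theorem 4.5.* **Part 1.** We may assume $E>0$. From the output $\widehat T$, choose a $k$-target $\widehat\nu$ that minimizes $\widehat T$ up to an additive $E$. When $\widehat T$ is accurate,
$$\tfrac12\mathrm{OT}(X,\widehat\nu)-E\le\widehat T(\widehat\nu)\le\tfrac32\mathrm{OPT}_k+2E.$$
So the atoms of $\widehat\nu$ have $k$-means cost at most $3\,\mathrm{OPT}_k+6E$. They are obtained by post-processing, and $1/(4n^2)\le0.9/(4nk)$. If $n\ge k+480E$, Lemma A.4 applies. Otherwise $E>(n-k)/480\ge n/960$.

**Part 2.** Let $k_0:=\lfloor e^{1/(2000\eta)}\rfloor$ and $k:=\min\{k_0,\lfloor n/2\rfloor\}$. If $\nu$ has at most $k$ atoms, every coupling has $0\le\mathrm{KL}(\pi\|\mu\otimes\nu)\le\ln k$. The entropic and unregularized costs then differ by at most $1/2000$. After scaling by $n$, the output is $(k,0,n/1000)$-accurate, and Part 1 gives
$$n=\Omega\big(k\sqrt d/\log^{3/2}(kd)\big).$$
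If $k=\lfloor n/2\rfloor$, this implies $\sqrt d=O((1/\eta+\log d)^{3/2})$. That is false for $d\ge C\eta^{-3}$ with $C$ large. Hence $k=k_0$, and the claim follows after decreasing $c$. ∎

### G.2 Running Time

*Proof of Theorem 4.6.* **Part 1: The reduction.** Split $w\in\{0,1\}^L$ into blocks $w_1,\dots,w_q\in\{0,1\}^t$. Index the coordinates of $\mathbb R^d$ by $[q]\times\{0,1\}^t$, and encode $w$ as the unit vector
$$x(w):=q^{-1/2}\sum_{i=1}^qe_{i,w_i}.$$
Decode any $x\in\mathbb R^d$ by $\widehat w_i(x):=\arg\max_ax_{i,a}$, with ties broken lexicographically. Encoding preserves neighbors and decoding is post-processing, so privacy is preserved.

Fix blocks $i\ne i'$ and a set $F$ of pairs of block values. Define
$$\phi_F(x):=\max_{a,a'}\Big(x_{i,a}+x_{i',a'}+q^{-1/2}\mathbf 1[(a,a')\in F]\Big)-\max_{a,a'}\big(x_{i,a}+x_{i',a'}\big).$$
The $k$ centers $c_{a,a'}:=(e_{i,a}+e_{i',a'})/2$ satisfy $\|x-c_{a,a'}\|^2=\|x\|^2+\frac12-x_{i,a}-x_{i',a'}$. So $\phi_F$ is a difference of two functions covered by Lemma F.1. The offset cancels, and
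$$\Big|\int\phi_F\,dS-\int\phi_F\,dX\Big|\le2\alpha n.$$

For every $x$, we have $\phi_F(x)\ge q^{-1/2}\mathbf 1[(\widehat w_i(x),\widehat w_{i'}(x))\in F]$. Equality holds at encoded records, where the best pair beats every other pair by at least $q^{-1/2}$. Therefore
$$\Pr_{x\sim S/n}[(\widehat w_i,\widehat w_{i'})\in F]\le\Pr_{x\sim X/n}[(\widehat w_i,\widehat w_{i'})\in F]+2\alpha\sqrt q.$$
Applying this to the complement of $F$ gives the reverse bound. Every two-way marginal is the probability of such an event.

**Part 2: Consequences.** For the first, take $t=1$, so that $k=4$ and $d=2L$. Choose $c$ small and $n=\mathrm{poly}(L)$ large enough that $4c/\sqrt d+E/n\le\alpha_0/(4\sqrt L)$. The decoded distribution then has marginal error at most $\alpha_0/2$. Sampling $O(\log L/\alpha_0^2)$ records from it adds error at most $\alpha_0/2$ with probability $0.99$. This contradicts Lemma A.5.

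For the second, let $\alpha_1$ be the desired marginal error and put $\alpha:=\alpha_1/(2\sqrt q)$. Then $o(1/\alpha^2)=o(q)$ as $q\to\infty$. For fixed $q$ and $t=\lceil L/q\rceil$, padding records with zeros, the number of records and the total time are at most
$$O_q(1)\cdot2^{(O(1)+o(q))L/q}.$$
This is $O(2^{cL})$ once $q$ is a sufficiently large constant. ∎
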